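# SMOOTH ERROR MOMENTS AND THE LENGTH OF CONFIDENCE INTERVALS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moment-oriented bootstrap uses smoothness of the error moments to refine the calibration of a given kernel estimator. We determine what this kind of assumption is worth for the length of pointwise confidence intervals. The design is equidistant, the regression function lies in a known Hölder ball of smoothness $s$, and the error moments of orders $2,\dots,J$ lie in known Hölder balls. Apart from a tail bound, the error distribution is otherwise free to vary.

At every error distribution with more than $J$ support points we find the exact local asymptotic minimax length of honest one-sided intervals. It is the Gaussian value, with the variance replaced by an effective variance. When the moments are smoother than the regression function, there is a strict gain unless the first $J+1$ moments are those of a normal distribution. At equal smoothness, an explicit inequality between the Hölder constants decides whether there is a gain.

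For bounded errors and moments of a common smoothness $r$, we find the optimal rate at every nondegenerate error distribution lying strictly within the bounds of the model. For $r>s$ there are three cases. In two of them, both with finitely supported errors, honest intervals are shorter than the classical $n^{-s/(2s+1)}$ by a power of $n$.

## 1 Introduction

Suppose that we observe

$$Y_i=m(x_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

and want a confidence interval for $m(x_0)$. Our first assumption is

**(A1)** $x_i=(i-\frac12)/n$ with $n$ even, and $x_0=\frac12$. The errors are independent with $\epsilon_i\sim F_{x_i}$, where the $F_x$, $x\in[0,1]$, are distributions with mean zero.

Write $\mu_j(F)$ for the $j$-th moment of $F$ and $\mu_j(x)=\mu_j(F_x)$. For $r>0$, let $[f]_r$ be the Hölder seminorm, with exponent $r-\lceil r\rceil+1$, of the derivative of $f$ of order $\lceil r\rceil-1$. Let $H(r,L,B)$ consist of the functions on $[0,1]$ with $[f]_r\le L$ and $|f^{(i)}|\le B$ for $0\le i<r$. For an integer $J\ge2$ and known positive constants we require

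**(A2)** $m\in H(s,L_1,B_1)$,

**(A3)** $\mu_j\in H(r_j,L_j,B_j)$ for $2\le j\le J$, and $\mu_{4J}(x)\le B_{4J}$ for all $x$.

We put $r_1=s$ and denote by $\mathcal P$ the set of all such $P=(m,(F_x))$. The $F_x$ need not have densities, and their moments of order above $J$ need not be continuous in $x$. A distribution $F$ is called *admissible* if it has mean zero and positive variance, and $|\mu_j(F)|<B_j$ for $j=2,\dots,J$ and $j=4J$.

Fix $0<\alpha<\frac12\le\beta<1$. A sequence of lower confidence limits $T=T_n$ is *honest* over $\mathcal P$ if

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P(T\le m(x_0))\ge1-\alpha. \tag{1.2}$$

Following Armstrong & Kolesár (2018), we measure the length of $[T,\infty)$ by $q_n(T,P)$, the $\beta$-quantile of $m(x_0)-T$ under $P$. We write $z_u=\Phi^{-1}(u)$ and $z=z_{1-\alpha}+z_\beta$.

Assumptions like (A3) underlie the moment-oriented bootstrap of Bunke (1997). Sommerfeld (1997) compared that method with the wild bootstrap of Wu (1986). He found an advantage in higher order terms, governed by the smoothness of the moments relative to that of $m$, and gave special attention to equal smoothness. His work, like that of Neumann (1997) and Calonico, Cattaneo & Farrell (2022), concerns the calibration of a linear smoother. The first order length of such an interval depends on the error distribution only through its variance.

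We ask what (A3) is worth when every honest procedure is allowed. The answer involves

$$v_J(F)=\min\{\operatorname{Var}_Fp(\epsilon):\ p\text{ a polynomial of degree at most }J,\ E_Fp'(\epsilon)=1\}. \tag{1.3}$$

Theorem 4.1 gives the exact optimal length near each admissible $F$ with more than $J$ support points. The role of the variance is played by $\mu_2$ if all $r_j<s$ for $j\ge2$, by $v_J$ if all these $r_j>s$, and by a value between the two in general. For exponential errors $v_J=\mu_2/J$. Thus, if the second to fourth moments are smoother than $m$, this knowledge is worth a fourfold sample size.

Theorem 5.1 treats bounded errors and $r_2=\dots=r_J=r$, without the restriction on the number of support points. For $r>s\ge1$, the optimal rate is $n^{-s/(2s+1)}$ when $v_J>0$ and $n^{-r/(2r+1)}$ when $v_J=0$. For $s<1$ three further exponents appear. The intervals remain honest over the whole bounded model, including all distributions with $v_J>0$.

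Several parts of this picture have predecessors.

- The quantity $1/v_J$ is the polynomial Fisher information of Kagan (1976) and Jarrett (1984). In linear regression, the gain from moments that do not depend on the regressors is known; see Newey (1988), Im & Schmidt (2008), and Chamberlain (1987) for efficiency bounds under moment restrictions.
- In nonparametric regression, Linton & Xiao (2007) adapt to an unknown error density. The closest work is Young, Shah & Samworth (2026), whose estimator adapts to a conditional error distribution. They assume smoothness of the data generating distribution and a smooth, consistent estimator of the conditional score. Under (A3) a score need not exist, and the Fisher bound is in general unattainable.
- Optimal intervals for Gaussian errors are due to Donoho (1994) and Armstrong & Kolesár (2018, 2020). We use their modulus of continuity method in a vector-valued form.
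- Fast rates under irregular errors are known in models with identically distributed errors; see Meister & Reiß (2013) and, for a location parameter, Compton & Valiant (2025).

To our knowledge, the optimal length under (A3), the threshold at equal smoothness and the classification of rates are new.

Section 2 introduces the estimators and section 3 the effective variance. The main theorems are in sections 4 and 5, followed by comments in section 6. Proofs occupy section 7, and auxiliary facts section 8. The symbols $O,o,O_P,o_P$ are always uniform over the class under consideration. For random $U$ and $V\ge0$, the notation $U\lesssim V$ means $|U|\le O_P(1)V$.

## 2 Moment-oriented kernel estimators

For a distribution $F$ with mean zero, put

$$\xi_1(y)=y,\qquad \xi_j(y)=y^j-\mu_j-j\mu_{j-1}y\quad(2\le j\le J). \tag{2.1}$$

These are the influence functions of the mean and the central moments. Let $\Sigma(F)=E_F\,\xi\xi^\top$. The $\xi_j$ span the centered polynomials of degree at most $J$, and $E_F\xi_j'=0$ for $j\ge2$. Hence $\Sigma(F)$ is nonsingular exactly when $F$ has more than $J$ support points, and

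$$v_J(F)=\min\{c^\top\Sigma(F)c:\ c_1=1\}. \tag{2.2}$$

Let $A=\{j\le J:r_j\ge s\}$, and let $\Sigma_A$ be the corresponding submatrix. For $j\in A$, put $d_j=\lceil s\rceil-1$ if $r_j=s$ and $d_j=\lfloor s\rfloor$ if $r_j>s$. A *kernel* is a vector $K=(K_j)_{j\in A}$ of polynomials, restricted to an interval $[-M,M]$, such that

$$\int K_j(u)u^i\,du=1\{j=1,\ i=0\},\qquad 0\le i\le d_j. \tag{2.3}$$

Let $\mathcal F_M$ be the set of $f=(f_j)_{j\in A}$ on $[-M,M]$ for which $[f_j]_s\le L_j$ when $r_j=s$, and $f_j$ is a polynomial of degree at most $d_j$ when $r_j>s$. For a covariance matrix $\Gamma$ define

$$b(K)=\sup_{f\in\mathcal F_M}\Big|f_1(0)-\int K^\top f\Big|,\qquad \tau^2(K,\Gamma)=\int K^\top\Gamma K. \tag{2.4}$$

Put $h=n^{-1/(2s+1)}$, $N=nh=h^{-2s}$ and $u_i=(x_i-x_0)/h$. The estimator uses the observations with $|u_i|\le M$, as follows.

- Fit a polynomial $\tilde m$ of degree $\lceil s\rceil-1$ by least squares. Let $\hat\epsilon_i$ be the residuals and $\tilde\mu_j$ the average of the $\hat\epsilon_i^{\,j}$.
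- Form vectors $Z_i=(Z_{ij})_{j\in A}$ with $Z_{i1}=Y_i$ and $Z_{ij}=\hat\epsilon_i^{\,j}-j\tilde\mu_{j-1}\hat\epsilon_i$ for $j\ge2$.
- Let $w_i=N^{-1}K^{(n)}(u_i)$. Here $K^{(n)}_j-K_j$ is the polynomial of degree at most $d_j$ for which the discrete version of (2.3) holds exactly. It tends to zero, by convergence of Riemann sums.
- Put $\hat m_K=\sum_iw_i^\top Z_i$ and $\hat\tau^2=N\sum_i(w_i^\top\hat\xi_i)^2$. The vector $\hat\xi_i$ consists of the coordinates $j\in A$ of (2.1), evaluated at $\hat\epsilon_i$ with the moments $\tilde\mu_j$.

Thus $\hat m_K$ corrects a kernel smoother of the responses by local fluctuations of the estimated error moments. For $\eta>0$ let

$$T_{K,\eta}=\hat m_K-h^s\{b(K)+z_{1-\alpha}\hat\tau+\eta\}. \tag{2.5}$$

**Lemma 2.1** *Under (A1) to (A3), $T_{K,\eta}$ is honest over $\mathcal P$. With $\tau_n^2=N^{-1}\sum_iK(u_i)^\top\Sigma_A(F_{x_i})K(u_i)$ we have, uniformly in $y\ge0$,*

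$$P\Big(m(x_0)-T_{K,\eta}\le h^s\{2b(K)+(z_{1-\alpha}+y)\tau_n+2\eta\}\Big)\ge\Phi(y)-o(1). \tag{2.6}$$

## 3 The effective variance

### 3.1 A variational problem

Let $c_s$ be the supremum of $f(0)$ over functions on $\mathbb R$ with $[f]_s\le1$ and $\int f^2\le1$. Let $\mathcal F$ be the set of $f=(f_j)_{j\in A}$ on $\mathbb R$ with $[f_j]_s\le L_j$ when $r_j=s$, and $f_j=0$ when $r_j>s$. For positive definite $\Gamma$, define $v(\Gamma)$ by

$$c_sL_1^{1/(2s+1)}v(\Gamma)^{s/(2s+1)}=\sup\Big\{f_1(0):\ f\in\mathcal F,\ \int f^\top\Gamma^{-1}f\le1\Big\}. \tag{3.1}$$

Both suprema are finite and attained, by lemma 8.1. Rescaling shows that $v(\Gamma)=\Gamma$ when $A=\{1\}$. We call $v^*(F)=v(\Sigma_A(F))$ the *effective variance*, and we put

$$\ell(v)=c_s(2L_1)^{1/(2s+1)}(z^2v)^{s/(2s+1)}.$$

The substitution $f\mapsto c^sf(\cdot/c)$ preserves $\mathcal F$ and gives

$$\ell(v(\Gamma))=2\sup\Big\{f_1(0):\ f\in\mathcal F,\ \int f^\top\Gamma^{-1}f\le z^2/4\Big\}. \tag{3.2}$$

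**Lemma 3.1** *There is a sequence of kernels $K^1,K^2,\dots$ such that, for every positive definite $\Gamma$,*

$$\inf_l\{2b(K^l)+z\tau(K^l,\Gamma)+2/l\}\le\ell(v(\Gamma)).$$

### 3.2 Comparison of constants

**Lemma 3.2** *In (i) and (ii), let $F$ be admissible with more than $J$ support points.*

*(i) We have $v_J\le v^*\le\mu_2$. If $r_j>s$ for all $j\ge2$, then $v^*=v_J$.*

*(ii) Put $\theta_j=(\mu_{j+1}-j\mu_{j-1}\mu_2)/\mu_2$. Then $v^*<\mu_2$ if and only if some $j\in\{2,\dots,J\}$ satisfies*

$$r_j>s\ \text{ and }\ \theta_j\ne0,\qquad\text{or}\qquad r_j=s\ \text{ and }\ L_j<|\theta_j|L_1. \tag{3.3}$$

*(iii) Let $F$ have mean zero and $E_Fe^{c|\epsilon|}<\infty$ for some $c>0$. Then $v_J\downarrow1/I(F)$ as $J\to\infty$. Here $I(F)$ is the Fisher information for location, taken to be infinite if $F$ has no absolutely continuous density.*

Part (iii) belongs to the classical theory of polynomial information, and we include its short proof.

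The number $\theta_j$ is the derivative of the $j$-th central moment with respect to the mean under a linear tilt of $F$. So (3.3) says that there is a gain exactly when some moment is too smooth to follow such a tilt as $m$ varies. The equations $\theta_2=\dots=\theta_J=0$ are the recursion for the first $J+1$ normal moments.

For $J=2$ we have $v_2=\mu_2-\mu_3^2/(\mu_4-\mu_2^2)$, and at equal smoothness there is a gain if and only if $L_2<L_1|\mu_3|/\mu_2$. In general $1/v_J=\sum_{j=1}^J(E_F\varphi_j')^2$, where the $\varphi_j$ are the orthonormal polynomials of $F$. The Laguerre polynomials give $v_J=\mu_2/J$ for centered exponential errors. The Legendre polynomials give $v_3=v_4=0.3\,\mu_2$ for uniform errors. For $s=2$ and $J=4$, the ratios $\ell(v_4)/\ell(\mu_2)$ are about $0.57$ and $0.62$.

## 4 Confidence intervals with the optimal constant

For $\nu>0$ let

$$\mathcal N(F,\nu)=\{P\in\mathcal P:\ |\mu_j(x)-\mu_j(F)|\le\nu\ \text{ for }j\le2J,\ |x-x_0|\le\nu\}.$$

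**Theorem 4.1** *Assume (A1) to (A3). There is a confidence limit $\hat T$, honest over $\mathcal P$, such that for every admissible $F$ with more than $J$ support points*

$$\lim_{\nu\downarrow0}\limsup_{n\to\infty}\ n^{s/(2s+1)}\sup_{P\in\mathcal N(F,\nu)}q_n(\hat T,P)=\ell(v^*(F)). \tag{4.1}$$

*For every such $F$, every $\nu>0$ and every $T$ that is honest over $\mathcal P$,*

$$\liminf_{n\to\infty}\ n^{s/(2s+1)}\sup_{P\in\mathcal N(F,\nu)}q_n(T,P)\ge\ell(v^*(F)). \tag{4.2}$$

The value $\ell(\mu_2)$ is the optimal constant for normal errors. By lemma 3.2, it can be improved precisely when (3.3) holds.

If every moment is smoother than $m$, one can do as well as if the error distribution were known. Let $\mathcal P_\infty$ be defined by (A1), (A2) and $\mu_j\in H(r_j,L_j,B_j)$ with $r_j>s$ for all $j\ge2$.

**Theorem 4.2** *There is a confidence limit $\hat T$, honest over $\mathcal P_\infty$, with the following property. Let $F$ have mean zero, $E_Fe^{c|\epsilon|}<\infty$ for some $c>0$, and $|\mu_j(F)|\le B_j$ for all $j\ge2$. Then*

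$$\lim_{n\to\infty}\ n^{s/(2s+1)}\sup_{P\in\mathcal P_\infty:\,F_{x_0}=F}q_n(\hat T,P)=\ell(1/I(F)).$$

*The right side is also an asymptotic minimax lower bound in the model in which $F_x=F$ is known for all $x$.*

## 5 Optimal rates for bounded errors

Now let $J$ be finite and $r_2=\dots=r_J=r$. Let $\mathcal P^\Lambda$ be the subset of $\mathcal P$ in which every $F_x$ is concentrated on $[-\Lambda,\Lambda]$. For a distribution $F$ with $k\in\{2,3,\dots,\infty\}$ support points, put

$$\Delta_n(F)=\begin{cases}n^{-\frac s{2s+1}},& r\le s\ \text{ or }\ v_J(F)>0,\\[4pt] n^{-\frac r{2r+1}}+n^{-\frac s{s+1}},& r>s,\ v_J(F)=0,\ 2k>J,\\[4pt] n^{-\frac r{2r+1}}+n^{-\frac{s(2r+1)}{(2s+1)(r+1)}}+n^{-s},& r>s,\ 2k\le J.\end{cases} \tag{5.1}$$

These cases are exhaustive and disjoint. Indeed, for finite $k$ let $\pi$ be the monic polynomial of degree $k$ that vanishes on the support. Then $p=\pi\pi'$ has variance zero and $E_Fp'=E_F(\pi')^2>0$, so

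$$2k-1\le J\quad\Longrightarrow\quad v_J(F)=0. \tag{5.2}$$

Also $v_J=0$ if $k\le J$ and $E_F\pi'\ne0$, while $v_J>0$ if $k>J$.

Let $\mathcal S(F)$ be the set of $P\in\mathcal P^\Lambda$ for which $F_x$ is the distribution of $\sigma(x)\epsilon$, where $\epsilon\sim F$, $\sigma\ge0$ and $\sigma(x_0)=1$. It contains the point $P_F$ given by $m=0$ and $F_x\equiv F$.

**Theorem 5.1** *Assume (A1) to (A3) with $r_2=\dots=r_J=r$. Let $F$ range over the admissible distributions whose support is contained in $(-\Lambda,\Lambda)$.*

*(i) If $T$ is honest over $\mathcal P^\Lambda$, then $\liminf_nq_n(T,P_F)/\Delta_n(F)>0$ for every $F$.*

*(ii) There is an interval $[T,T']$, not depending on $F$, whose asymptotic coverage probability is at least $1-\alpha$ uniformly over $\mathcal P^\Lambda$, and which satisfies for every $F$*

$$(m(x_0)-T)_++(T'-m(x_0))_+=O_P(\Delta_n(F))\quad\text{uniformly over }\mathcal S(F).$$

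For $s\ge1$ we have $s/(s+1)\ge\frac12$. For $s\ge\frac12$ we have

$$\frac{s(2r+1)}{(2s+1)(r+1)}\ge\frac{2r+1}{4(r+1)}\ge\frac r{2r+1}.$$

This gives the following special cases.

**Corollary 5.1** *In theorem 5.1 let $r>s$. The optimal rate is $n^{-r/(2r+1)}$ if $s\ge1$ and $v_J(F)=0$, and also if $s\ge\frac12$ and $2k\le J$.*

We now describe the two estimators behind part (ii) when $r>s$. Each comes with a data-dependent error bound. Put

$$a=\min(s,1),\qquad\delta=n^{-a/(2a+1)}\log n,\qquad\rho=n^{-r/(2r+1)}+\delta^2.$$

Split the observations into three parts according to $i$ modulo 3. From the first two parts, lemma 8.3 produces a pilot estimator $\tilde m$ and polynomials $\hat\mu_j$ with

$$\max_{0\le i\le n}|\tilde m(x_i)-m(x_i)|=o_P(\delta),\qquad\sup_{|x-x_0|\le\rho^{1/r}}|\hat\mu_j(x)-\mu_j(x)|=O_P(\rho). \tag{5.3}$$

Let $I_h$ be the set of indices in the third part with $|x_i-x_0|\le h$. For $p(y)=\sum_{j\le J}p_jy^j$, write $\langle p,\mu\rangle=\sum_jp_j\mu_j$, and let $\|p\|$ be the Euclidean norm of the coefficients. We take $\hat\mu_0=1$ and $\hat\mu_1=0$.

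### 5.1 A polynomial with small variance

Let $h=n^{-1/(a+1)}$. For $p$ of degree at most $J$ with $\langle p',\hat\mu(x_0)\rangle=1$, put $W_i=p(Y_i-\tilde m(x_0))-\langle p,\hat\mu(x_0)\rangle$ and

$$\hat m=\tilde m(x_0)+\frac1{|I_h|}\sum_{I_h}W_i,\qquad \hat R=\frac1{|I_h|}\Big(\sum_{I_h}W_i^2\Big)^{1/2}+\|p\|(\rho+h^a).$$

Choose $p$ to minimize $\hat R$.

**Lemma 5.1** *Let $r>s$. Over $\mathcal P^\Lambda$ we have $\hat m-m(x_0)\lesssim\hat R$. If $v_J(F)=0$, then $\hat R=O_P(\rho+n^{-a/(a+1)})$ over $\mathcal S(F)$.*

### 5.2 Subtracting estimated atoms

Fix $k\ge2$ with $2k\le J$, and $\kappa>0$. Let

$$\lambda=n^{-1/(r+1)},\qquad h=\max\{3/n,\ (\lambda^r/n)^{1/(2a+1)}\}.$$

For large $n$ we have $h\le\lambda\le\rho^{1/r}$. We make two checks and set $\hat R=\infty$ if either fails.

- The derivatives of $\hat\mu_j$ at $x_0$ of order below $r$ are bounded by $B_j+1$, and the matrix $(\hat\mu_{i+j}(x_0))_{0\le i,j<k}$ has smallest eigenvalue at least $\kappa$.

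For $|x-x_0|\le\lambda$, let $\pi_x$ be the monic polynomial of degree $k$ with $\langle y^i\pi_x,\hat\mu(x)\rangle=0$ for $i<k$. Its zeros are the nodes of Gauss quadrature, which Lindsay (1989) used to estimate discrete distributions. Let $e_x(y)$ be $y$ minus the zero nearest to $y$.

- For all $i\in I_\lambda$ we have $e_{x_i}(Y_i-\tilde m(x_i))^2\le\rho$.

If both checks succeed, put $\tilde Y_i=\tilde m(x_i)+e_{x_i}(Y_i-\tilde m(x_i))$. Divide $I_\lambda$ into pairs $(i,i')$ of neighbors, dropping an end point if necessary. Let $\hat U$ be the average of $(\tilde Y_i-\tilde Y_{i'})^2$ over these pairs, and set

$$\hat m=\frac1{|I_h|}\sum_{I_h}\tilde Y_i,\qquad\hat R=h^a+\rho+\hat U^{1/2}.$$

**Lemma 5.2** *Let $r>s$. Over $\mathcal P^\Lambda$ we have $\hat m-m(x_0)\lesssim\hat R$. If $F$ has $k$ support points and the smallest eigenvalue of $(\mu_{i+j}(F))_{0\le i,j<k}$ exceeds $\kappa$, then $\hat R=O_P(\rho+h^a)$ over $\mathcal S(F)$.*

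## 6 Discussion

1. Smoothness of the error moments matters at first order. In Sommerfeld (1997), the comparison between the smoothness of the moments and that of $m$ affects the accuracy of calibration. By theorem 4.1 it also decides whether the smoother should be linear in the responses. At equal smoothness the answer depends on the Hölder constants through (3.3).

2. The cases of (5.1) reflect the cost, in squared Hellinger distance, of moving the mean by $t$ while holding the central moments fixed. If $v_J>0$, the cost is at most of order $t^2$. If $2k>J$, it suffices to add mass of order $|t|$ at new points. If $2k\le J$, the moments determine $F$, but a contamination of size $\eta$ over a wide window lowers the cost to order $\eta+t^2/\eta$. This construction on two scales produces the mixed exponent.

3. The smoothness bounds are taken as known. Some prior bound is unavoidable for honest pointwise intervals; see Low (1997). By the first line of (5.1), an interval that is to remain honest when the moments are no smoother than $m$ cannot have the faster rates, even at $P_F$.

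4. The results are asymptotic and concern one covariate. Theorems 4.1, 4.2 and 5.1 use different procedures. Each involves a sequence that must grow sufficiently slowly, and we give no finite sample rule for it. The position of $x_0$ midway between two design points is used only for the lower bound $n^{-s}$.

## 7 Proofs

**Proof of lemma 2.1:** Write $\vartheta_1=m$ and $\vartheta_j=\mu_j$ for $j\in A\setminus\{1\}$. Subtract from $\vartheta_j$ its Taylor polynomial of degree $d_j$ at $x_0$, and write the remainder as $h^sf_j((x-x_0)/h)$.

If $r_j>s$, then $f_j=o(1)$ uniformly on $[-M,M]$. If $r_j=s$, then $[f_j]_s\le L_j$ and $f_j$ belongs to a fixed compact subset of $C[-M,M]$. The weights treat the Taylor polynomials exactly, and Riemann sums converge uniformly over compact sets of functions. Therefore

$$\Big|\sum_iw_i^\top\vartheta(x_i)-m(x_0)\Big|\le h^s\{b(K)+o(1)\}. \tag{7.1}$$

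The pilot error $D_i=m(x_i)-\tilde m(x_i)$ is the sum of a deterministic term of order $h^s$ and a polynomial in $u_i$ with coefficients $O_P(h^s)$. Also $\tilde\mu_j=\mu_j(x_0)+o_P(1)$ for $j\le J$. Let $\xi_{ij}$ be (2.1) evaluated at $\epsilon_i$ with the moments of $F_{x_i}$. For $j\ge2$,

$$\begin{aligned}Z_{ij}-\mu_j(x_i)-\xi_{ij}={}&j\{\epsilon_i^{j-1}-\mu_{j-1}(x_i)\}D_i\\&+j\{\mu_{j-1}(x_i)-\tilde\mu_{j-1}\}(\epsilon_i+D_i)+O_P(h^{2s})(1+|\epsilon_i|^{j-2}).\end{aligned}$$

Multiply by $w_{ij}=O(1/N)$ and sum over $i$.

- The first term contributes $O_P(h^sN^{-1/2})$, by Chebyshev's inequality and the form of $D_i$.
- In the second term, the factor in braces is a deterministic $o(1)$ plus an $o_P(1)$ that does not depend on $i$. It contributes $o_P(h^s)$.
- The last term contributes $O_P(h^{2s})$.

Thus

$$\hat m_K=\sum_iw_i^\top\vartheta(x_i)+h^s\{S_n+o_P(1)\},\qquad S_n=N^{1/2}\sum_i\sum_{j\in A}w_{ij}\xi_{ij}. \tag{7.2}$$

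The summands of $S_n$ for different $i$ are independent and centered. Their variances add up to $\tau_n^2+o(1)$ and their third absolute moments to $O(N^{-1/2})$. Hence the Lévy distance between the law of $S_n$ and the normal law with mean zero and variance $\tau_n^2$ tends to zero uniformly. This requires no lower bound on $\tau_n$. In particular,

$$P(\pm S_n\le y\tau_n+\eta/2)\ge\Phi(y)-o(1),\qquad y\ge0.$$

Replacing the residuals and $\tilde\mu_j$ by the errors and $\mu_j(x_i)$ changes $\hat\tau^2$ by $o_P(1)$. The bound on $\mu_{4J}$ and Chebyshev's inequality then give $\hat\tau=\tau_n+o_P(1)$. Both assertions now follow from (7.1) and (7.2). □

**Proof of lemma 3.1:** Fix $\Gamma$ and $M$, and put $\|f\|^2=\int_{-M}^Mf^\top\Gamma^{-1}f$. On the linear span $\mathcal E$ of $\mathcal F_M$, let $|f|_*=\max_{j:r_j=s}[f_j]_s/L_j$. Define

$$\omega_M=\sup\{f_1(0):\ f\in\mathcal E,\ |f|_*\le1,\ \|f\|\le z/2\}.$$

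This is finite by lemma 8.1.

Equip $\mathcal E\times L^2$ with the seminorm $\max(|f|_*,2\|g\|/z)$. On the diagonal, the functional $(f,f)\mapsto f_1(0)$ has norm $\omega_M$. By the Hahn–Banach theorem it has an extension $\Psi$ of the same norm. Write $\Psi(0,g)=\int K^\top g$ with $K\in L^2$. Then $\Psi(f,0)=f_1(0)-\int K^\top f$, and so

$$b(K)+\tfrac z2\,\tau(K,\Gamma)\le\omega_M. \tag{7.3}$$

Finiteness of $b(K)$ forces (2.3).

Replace each coordinate of $K$ by its $L^2$ projection on polynomials of high degree. This preserves (2.3). It changes the left side of (7.3) by an arbitrarily small amount, because $\mathcal F_M$ is bounded after subtraction of Taylor polynomials.

Next let $M\to\infty$ and take near-maximizers for $\omega_M$. By lemma 8.1, a subsequence converges locally uniformly. The limit satisfies the seminorm bounds and $\int f^\top\Gamma^{-1}f\le z^2/4$. Its coordinates with $r_j>s$ are polynomials in $L^2(\mathbb R)$, so they vanish. By (3.2), $\limsup_M2\omega_M\le\ell(v(\Gamma))$.

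For each rational positive definite $\Gamma$ we thus obtain a sequence of kernels along which $\limsup(2b+z\tau)\le\ell(v(\Gamma))$. List all these kernels, each infinitely often. If $c^{-1}\Gamma\le\Gamma'\le c\Gamma$, then $\tau^2(K,\cdot)$ and $v(\cdot)$ change by at most the factor $c$ between $\Gamma$ and $\Gamma'$. The list therefore works for every positive definite matrix. □

**Proof of lemma 3.2:** Put $\Gamma=\Sigma_A(F)$. Then $\Gamma_{11}=\mu_2$ and $\Gamma_{1j}=\theta_j\mu_2$ for $j\ge2$. By the Cauchy–Schwarz inequality,

$$f^\top\Gamma^{-1}f\ge f_1^2/\mu_2, \tag{7.4}$$

with equality exactly when $f_j=\theta_jf_1$ for all $j\in A\setminus\{1\}$. Hence $v^*\le\mu_2$.

Restricting (3.1) to $f=(f_1,0,\dots,0)$ gives

$$v^*\ge1/(\Gamma^{-1})_{11}=\min\{c^\top\Gamma c:c_1=1\}\ge v_J.$$

Both inequalities are equalities when $r_j>s$ for all $j\ge2$. This proves (i).

Consider the scalar problem with constraints $[f_1]_s\le L_1$ and $\int f_1^2\le\mu_2$. Its value is strictly increasing in $L_1$, so every maximizer has $[f_1]_s=L_1$ and is nonzero. Likewise every maximizer has $\int f_1^2=\mu_2$.

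If (3.3) fails for every $j$, such a maximizer together with $f_j=\theta_jf_1$ belongs to $\mathcal F$. This gives $v^*=\mu_2$. Conversely, suppose that $v^*=\mu_2$ and let $f$ attain (3.1). Then $f_1$ solves the scalar problem, and equality holds in (7.4) everywhere. So $f_j=\theta_jf_1$, and membership in $\mathcal F$ excludes (3.3). This proves (ii).

For (iii), first let $I(F)<\infty$ and let $g$ be the density. Integration by parts gives $E_Fp'=-E_F(pg'/g)$. Since $E_F(g'/g)=0$, we get $v_J\ge1/I(F)$.

Conversely, suppose that $v_J\downarrow v>0$. Then $p\mapsto E_Fp'$ is bounded on the polynomials in $L^2(F)$. Hence $E_Fp'=E_F\varphi p$ for some $\varphi$ with $E_F\varphi^2\le1/v$. The functions $E_F(we^{w\epsilon})$ and $E_F(\varphi e^{w\epsilon})$ are analytic in the strip $|\operatorname{Re}w|<c/2$ and have the same derivatives at zero. They therefore agree on the imaginary axis. Thus the distributional derivative of the measure $F$ is $-\varphi F$. It follows that $F$ has an absolutely continuous density and $I(F)=E_F\varphi^2\le1/v$. □

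**Proof of theorem 4.1:** *Part I (construction).* Apply the pilot fit of section 2 in the separate window $|x-x_0-\sqrt h|\le h$. Let $\hat\Gamma$ be the average of $\hat\xi_i\hat\xi_i^\top$ over that window. As in lemma 2.1, it differs by $o_P(1)$ from the corresponding average of the $\Sigma_A(F_{x_i})$.

Let $l_n\to\infty$ so slowly that the following hold.

- The windows of $K^1,\dots,K^{l_n}$ do not meet the separate window.
- The $o(1)$ terms in lemma 2.1 for $(K^l,1/l)$ tend to zero uniformly in $l\le l_n$.
- So do the errors of the Riemann sums for $\int K^l(K^l)^\top$.

Let $\hat l$ minimize $2b(K^l)+z\tau(K^l,\hat\Gamma)+2/l$ over $l\le l_n$, and put $\hat T=T_{K^{\hat l},1/\hat l}$. Since $\hat l$ is independent of all the candidate limits, $\hat T$ is honest.

Let $\Gamma=\Sigma_A(F)$, which is positive definite, and let $P\in\mathcal N(F,\nu)$. All $\Sigma_A(F_{x_i})$ in the windows lie between $(1-C\nu)\Gamma$ and $(1+C\nu)\Gamma$. With probability tending to one, so does $\hat\Gamma$. Hence both $\tau(K^l,\hat\Gamma)$ and the $\tau_n$ of $K^l$ equal $(1+O(\nu))\tau(K^l,\Gamma)+o(1)$, uniformly in $l\le l_n$.

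Fix $y>z_\beta$. Applying (2.6) conditionally on $\hat\Gamma$, and then lemma 3.1, gives

$$\limsup_nh^{-s}\sup_{\mathcal N(F,\nu)}q_n(\hat T,P)\le(1+O(\nu))\,\frac{z_{1-\alpha}+y}z\,\ell(v^*(F)).$$

Letting $y\downarrow z_\beta$ and $\nu\downarrow0$ proves the upper bound in (4.1).

*Part II (lower bound).* Take a maximizer in (3.2) for $\Gamma=\Sigma_A(F)$. By lemma 8.1, its derivatives of order below $s$ are bounded on $\mathbb R$. Multiply it by a smooth cutoff with values in $[0,1]$ that equals one at zero. By Leibniz' rule, the increase of the seminorms tends to zero as the cutoff is dilated.

After a further multiplication by a constant slightly below one, we have a compactly supported $f\in\mathcal F$. It satisfies $\int f^\top\Gamma^{-1}f<z^2/4$, and $2f_1(0)$ is as close to $\ell(v^*(F))$ as we wish.

Extend $f$ to all $J$ coordinates by replacing it with $\Sigma_{\cdot A}\Sigma_A^{-1}f$, where $\Sigma_{\cdot A}$ consists of the columns of $\Sigma$ indexed by $A$. The coordinates in $A$ are unchanged, and $\int f^\top\Sigma^{-1}f<z^2/4$.

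Truncate and center $\Sigma^{-1}\xi$, and multiply the result by a matrix close to the identity. This yields a bounded vector function $\varphi$ with

$$E_F\varphi=0,\qquad E_F\,\xi\varphi^\top=\mathrm{Id},\qquad d^2:=4\int f^\top E_F(\varphi\varphi^\top)f<z^2.$$

For small $\gamma\in\mathbb R^J$, let $G_\gamma=(1+\gamma^\top\varphi)F$. The map from $\gamma$ to the mean and the central moments of orders $2,\dots,J$ of $G_\gamma$ is polynomial. Its derivative at zero is the identity. By the inverse function theorem, a small increment $t$ of these $J$ quantities is produced exactly by some $\gamma(t)=t+O(|t|^2)$.

Let $P_\pm$ be the model whose response distribution at $x$ is $G_{\gamma(t)}$ with $t=\pm h^sf((x-x_0)/h)$. The Hölder constraints for $j\in A$ hold because $f\in\mathcal F$. For $j\notin A$, the seminorm of order $r_j$ is $O(h^{s-r_j})=o(1)$. The remaining bounds hold for large $n$ because $F$ is admissible. Thus $P_\pm\in\mathcal N(F,\nu)$.

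Since $\varphi$ is bounded, a Taylor expansion and the central limit theorem show that $\log(dP_+/dP_-)$ is asymptotically normal under $P_-$, with mean $-d^2/2$ and variance $d^2$.

If $T$ is honest, the event $T>-h^sf_1(0)$ has probability at most $\alpha+o(1)$ under $P_-$. By the Neyman–Pearson lemma, its probability under $P_+$ is at most $\Phi(d-z_{1-\alpha})+o(1)$. This is below $\beta$ for large $n$. Hence $q_n(T,P_+)\ge2h^sf_1(0)$, which proves (4.2) and the equality in (4.1). □

**Proof of theorem 4.2:** For every $J$, the class $\mathcal P_\infty$ is contained in the corresponding $\mathcal P$. Merge the lists of lemma 3.1 for all $J$, repeating each kernel infinitely often. Select from the merged list as in part I above, estimating for each kernel a covariance matrix of the appropriate size.

Every moment is now Hölder continuous. So for each fixed kernel, both $\tau(K,\hat\Gamma)$ and $\tau_n$ differ from $\tau(K,\Sigma(F_{x_0}))$ by $o_P(1)$. Let $l_n$ grow so slowly that this also holds simultaneously for $l\le l_n$.

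The selected limit is honest. By lemma 3.1, its asymptotic length constant is at most $\ell(v(\Sigma(F)+c\,\mathrm{Id}))$ for every $J$ and $c>0$. In the present case $v(\Gamma)=\min\{u^\top\Gamma u:u_1=1\}$. Letting $c\downarrow0$ gives the bound $\ell(v_J(F))$, and lemma 3.2 (iii) gives $\ell(1/I(F))$.

If $I(F)=\infty$, the lower bound is zero and follows from honesty. Otherwise we use local asymptotic normality of location families (Hájek & Šidák, 1967, chapter VI). It states that, for shifts $t_i$ with $\max|t_i|\to0$ and $I(F)\sum t_i^2\to d^2$, the log likelihood ratio is asymptotically normal with mean $-d^2/2$ and variance $d^2$. Take $F_x\equiv F$ and $m=\pm h^sf((x-x_0)/h)$ with scalar $f$. Then $d^2=4I(F)\int f^2$, and part II above applies with $\Gamma=1/I(F)$. □

**Proof of lemma 5.1:** Write $N=|I_h|$, so that $1/N$ is of order $h^a$. Let $D=m(x_0)-\tilde m(x_0)$, which is $o_P(\delta)$. On $I_h$, both $m$ and the $\mu_j$ vary by $O(h^a)$. With $\zeta_i=p(\epsilon_i)-\langle p,\mu(x_i)\rangle$, Taylor's formula gives

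$$W_i=\zeta_i+p'(\epsilon_i)D+\|p\|\,O_P(\rho+h^a), \tag{7.5}$$

simultaneously for all $p$ and $i$.

The average of the $p'(\epsilon_i)$ is $1+\|p\|O_P(N^{-1/2}+\rho+h^a)$. Moreover $\delta N^{-1/2}\le\delta^2+1/N=O(\rho+h^a)$. Therefore

$$\hat m-m(x_0)=N^{-1}\sum\zeta_i+\|p\|\,O_P(\rho+h^a).$$

Apply lemma 8.2 to the vectors $(\epsilon_i^j-\mu_j(x_i))_{j\le J}$. Simultaneously for all $p$, it gives

$$\sum\zeta_i\lesssim\Big(\sum\zeta_i^2\Big)^{1/2}+\|p\|.$$

By (7.5), $N^{-1}(\sum\zeta_i^2)^{1/2}$ and $N^{-1}(\sum W_i^2)^{1/2}$ differ by $\|p\|O_P(\rho+h^a)$. This proves the first assertion for every $p$ at once, and hence for the selected one.

If $v_J(F)=0$, there is a $p_0$ that is constant on the support of $F$ and has $E_Fp_0'=1$. In $\mathcal S(F)$ we have $\sigma^2(x)=\mu_2(x)/\mu_2(F)$, so $\sigma(x_i)=1+O(h^a)$ on $I_h$. For $p=p_0/\langle p_0',\hat\mu(x_0)\rangle$ it follows that $\|p\|=O_P(1)$ and $\max|\zeta_i|=O_P(h^a)$. By (7.5), this choice has $\hat R=O_P(\rho+h^a)$. □

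**Proof of lemma 5.2:** We condition on the first two parts of the sample and suppose that the first check succeeds. Expectations and variances below are conditional, and constants may depend on $\kappa$.

For large $n$ and $|x-x_0|\le\lambda$, the matrix $(\hat\mu_{i+j}(x))_{i,j<k}$ has smallest eigenvalue at least $\kappa/2$. So $\pi_x$ exists, and its coefficients have bounded derivatives in $x$ of each fixed order. Its zeros are the eigenvalues of a Jacobi matrix with positive off-diagonal entries, and are therefore real and simple. By compactness, they are uniformly bounded and uniformly separated.

Let $p_x$ be the polynomial of degree at most $2k-1$ with value $0$ and derivative $1$ at each zero. It equals $\pi_x$ times a polynomial of degree below $k$. Hence $\langle p_x,\hat\mu(x)\rangle=0$, and $\langle p_x,\mu(x)\rangle=O_P(\rho)$ by (5.3). On $[-\Lambda,\Lambda]$,

$$|p_x-e_x|\le Ce_x^2,\qquad|p_x|\le C|\pi_x|,\qquad|\pi_x|\le C|e_x|. \tag{7.6}$$

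Put $e_i=e_{x_i}(\epsilon_i)$ and $\zeta_i=p_{x_i}(\epsilon_i)-\langle p_{x_i},\mu(x_i)\rangle$. The $\zeta_i$ are independent, centered and bounded.

Suppose that the second check succeeds and the pilot error is at most $\delta\le\sqrt\rho$. Then $\epsilon_i$ and its residual have the same nearest zero, and $e_i^2\le4\rho$. On this event, uniformly in $i\in I_\lambda$,

$$\tilde Y_i=m(x_i)+e_i,\qquad e_i=\zeta_i+O_P(\rho). \tag{7.7}$$

We do not condition on this event. The probability inequalities below are applied first, and their conclusions are then combined with (7.7) on the event.

Let "av" denote an average over the paired indices, or over the pairs. There are of order $n\lambda=\lambda^{-r}$ pairs. Lemma 8.2 for the variables $\zeta_i-\zeta_{i'}$, followed by (7.7), gives

$$\operatorname{av}E\zeta_i^2\lesssim\operatorname{av}(\zeta_i-\zeta_{i'})^2+\lambda^r\lesssim V,\qquad V:=\hat U+n^{-2a}+\rho^2+\lambda^r. \tag{7.8}$$

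We must turn this average bound into a bound at each point. Put $Q(x)=\langle\pi_x^2,\mu(x)\rangle=\int\pi_x^2\,dF_x\ge0$. Use lemma 8.2 for the variables $\pi_{x_i}(\epsilon_i)$, then (7.6) and (7.7), and finally Markov's inequality with (7.8). This gives

$$\operatorname{av}Q(x_i)\lesssim\operatorname{av}\pi_{x_i}(\epsilon_i)^2+\lambda^r\lesssim\operatorname{av}\zeta_i^2+\rho^2+\lambda^r\lesssim V.$$

Because $2k\le J$, the function $Q$ involves only moments covered by (A3). On $|x-x_0|\le\lambda$ it is therefore within $C\lambda^r$ of a polynomial of degree below $r$. For such polynomials, the supremum is at most a constant times the average absolute value over the equidistant paired points. As $Q\ge0$, we conclude that $\sup Q\lesssim V$.

By (7.6), $E\zeta_i^2\le CQ(x_i)$. Chebyshev's inequality on $I_h$ and (7.7) now yield

$$\hat m-m(x_0)\lesssim h^a+\rho+\{V/(nh)\}^{1/2}\lesssim\hat R.$$

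The last step uses $nh\ge3$ and $\lambda^r/(nh)\le h^{2a}$.

For the second assertion, the first check succeeds with probability tending to one, by lemma 8.3. Near $x_0$ the distribution $F_x$ has $k$ atoms, and these are the zeros of its $k$-th orthogonal polynomial. Simple zeros depend smoothly on the moments, so (5.3) gives $\max_{I_\lambda}|e_i|=O_P(\rho)$. The residuals are then within $O_P(\rho)+o_P(\delta)=o_P(\sqrt\rho)$ of the zeros. Thus the second check also succeeds with probability tending to one. Finally, (7.7) gives $\hat U^{1/2}=O_P(n^{-a}+\rho)$. □

**Proof of theorem 5.1:** *Part I (lower bounds).* Suppose that $P_1\in\mathcal P^\Lambda$ has $m(x_0)=-t_n$, and that its sample distribution is within total variation distance $(\beta-\alpha)/2$ of that of $P_F$. Honesty gives $P_F(T>-t_n)<\beta$ for large $n$, so $q_n(T,P_F)\ge t_n$.

We give five such alternatives. Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Write $\chi_h(x)=\chi((x-x_0)/h)$, and let $c>0$ be a small constant. In each case, the support restriction and the bounds $B_j$ hold for large $n$ because $F$ satisfies them strictly.

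(a) Let $u=\max(r,s)$, $h=n^{-1/(2u+1)}$ and $m=-ch^u\chi_h$. Give the response at $x$ the distribution $(1+m(x)y/\mu_2)F(dy)$. Its mean is $m(x)$ and its central moments are polynomials in $m(x)$, so (A2) and (A3) hold for small $c$. The squared Hellinger distances from $F$ add up to at most $Cc^2nh^{2u+1}=Cc^2$. This gives the rate $n^{-u/(2u+1)}$.

(b) If $v_J(F)>0$, let $h=n^{-1/(2s+1)}$ and $m=-ch^s\chi_h$. Use the response distribution of lemma 8.4 (ii) with $t=m(x)$. The error moments up to order $J$ are constant, and the squared Hellinger distances add up to at most $Cc^2$. This gives $n^{-s/(2s+1)}$.

(c) If $2k>J$, use instead $h=n^{-1/(s+1)}$ and lemma 8.4 (i). The total variation distances add up to at most $Ccnh^{s+1}=Cc$. This gives $n^{-s/(s+1)}$.

(d) Take $F_x\equiv F$, $h=1/(4n)$ and $m=-ch^s\chi_h$. Then $m$ vanishes at all design points. This gives $n^{-s}$.

(e) For $r>s$, let $\lambda=n^{-1/(r+1)}$ and $h=\lambda^{(2r+1)/(2s+1)}$. Then $h=o(\lambda)$ and $nh^{2s+1}=\lambda^r$. We may assume $nh\ge1$, since otherwise (d) already gives the rate $h^s$. Put $m=-ch^s\chi_h$ and $\eta=c\lambda^r\chi_\lambda$.

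Where $m(x)=0$, use the response distribution $F^{\eta(x)}$ defined in lemma 8.4. Elsewhere $\eta(x)=c\lambda^r$ and $m(x)^2\le c\,\eta(x)$, and we use part (iii) of that lemma with $t=m(x)$. At every $x$, the error moments up to order $J$ are those of $F^{\eta(x)}$. They are affine in $\eta(x)$, so (A3) holds for small $c$. The total variation distances add up to at most

$$C\Big(n\lambda\cdot c\lambda^r+nh\,\frac{c^2h^{2s}}{c\lambda^r}\Big)=2Cc.$$

This gives the rate $h^s$, which is the mixed term in (5.1).

The first line of (5.1) follows from (a) or (b). The second follows from (a) and (c), and the third from (a), (d) and (e).

*Part II (construction).* Form a list of pairs $(\hat m_l,\hat R_l)$. The first is the local least squares polynomial estimator of degree $\lceil s\rceil-1$ with bandwidth $n^{-1/(2s+1)}$, together with $\hat R_1=n^{-s/(2s+1)}$. If $r>s$, add the pair of subsection 5.1, and the pairs of subsection 5.2 for all permitted $k$ and $\kappa=1,\frac12,\frac13,\dots$.

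Each pair satisfies $\hat m_l-m(x_0)\lesssim\hat R_l$ over $\mathcal P^\Lambda$. Hence there are $C_l$ and $n_l$ such that

$$\sup_{P\in\mathcal P^\Lambda}P\big(|\hat m_l-m(x_0)|>C_l\hat R_l\big)\le2^{-l}\alpha\qquad\text{for }n\ge n_l.$$

Let $T=\max_l(\hat m_l-C_l\hat R_l)$ and $T'=\min_l(\hat m_l+C_l\hat R_l)$, taken over those $l$ with $\max(l,n_l)\le n$. The coverage probability is at least $1-\alpha$. For every fixed $l$,

$$(m(x_0)-T)_++(T'-m(x_0))_+\lesssim\hat R_l.$$

It remains to compare the bounds of lemmas 5.1 and 5.2 with (5.1). The term $\delta^2$ is smaller, by a power of $n$, than both $n^{-a/(a+1)}$ and $n^{-a(2r+1)/((2a+1)(r+1))}$. The lemmas therefore give the second and third lines of (5.1) with $a$ in place of $s$. If $s>1$, these lines are of order $n^{-r/(2r+1)}$ with either value, by the inequalities preceding corollary 5.1. □

## 8 Some technical lemmas

**Lemma 8.1** *On a fixed compact interval, consider the functions with $[f]_s\le L$ and $\int f^2\le C$. Their derivatives of order below $s$ are uniformly bounded, and they form a compact set for uniform convergence of these derivatives. The same holds for the polynomials of a given degree with $\int f^2\le C$.*

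**Proof:** For polynomials this is the equivalence of norms in finite dimension. In general, subtract the Taylor polynomial of degree $\lceil s\rceil-1$ at a point. The remainder and its derivatives are bounded in terms of $L$. The Taylor polynomial is then bounded in $L^2$, and so are its coefficients. Compactness follows from the Arzelà–Ascoli theorem. □

**Lemma 8.2** *Let $V_i$ be finitely many independent random vectors in $\mathbb R^d$ with $|V_i|\le C$. Simultaneously for all $u\in\mathbb R^d$,*

$$\sum E(u^\top V_i)^2\lesssim\sum(u^\top V_i)^2+|u|^2.$$

*If the $V_i$ are centered, the same bound holds for $(\sum u^\top V_i)^2$. Both bounds are uniform in the number and the distributions of the $V_i$.*

**Proof:** Rescale so that $C=1$. For $M\ge1$, put $\Gamma=\sum EV_iV_i^\top+M\,\mathrm{Id}$ and $U_i=\Gamma^{-1/2}V_i$. Then $|U_i|^2\le1/M$ and $\sum E|U_i|^2\le d$. In the Frobenius norm,

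$$E\Big\|\sum(U_iU_i^\top-EU_iU_i^\top)\Big\|^2\le\sum E|U_i|^4\le d/M.$$

With probability at least $1-4d/M$ this norm is at most $\frac12$, and then $\Gamma\le2(\sum V_iV_i^\top+M\,\mathrm{Id})$. This proves the first bound. In the centered case, $E|\sum U_i|^2\le d$ and $(\sum u^\top V_i)^2\le u^\top\Gamma u\,|\sum U_i|^2$, which proves the second. □

**Lemma 8.3** *In the setting of section 5 with $r>s$, there are estimators $\tilde m$ and $\hat\mu_j$, based on the first two parts of the sample, that satisfy (5.3). The $\hat\mu_j$ are polynomials of degree below $r$. Their derivatives at $x_0$ of order below $r$ differ from those of $\mu_j$ by $o_P(1)$.*

**Proof:** The responses are bounded, and their raw moments up to order $J$ are Hölder continuous in $x$ with exponent $a$. Estimate these moments from the first part by local averages with bandwidth $n^{-1/(2a+1)}$. Hoeffding's inequality and a union bound show that the maximal error at $x_0,\dots,x_n$ is $O_P(n^{-a/(2a+1)}\sqrt{\log n})=o_P(\delta)$. Converting to central moments gives bounded estimators $\tilde m$ and $\tilde\mu_j$ of the same accuracy.

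On the second part, put $\hat\epsilon_i=Y_i-\tilde m(x_i)$ and $Z_{ij}=\hat\epsilon_i^{\,j}-j\tilde\mu_{j-1}(x_i)\hat\epsilon_i$. Given the first part, these variables are bounded and independent over $i$. With $D_i=m(x_i)-\tilde m(x_i)$, their conditional means are

$$\mu_j(x_i)+j\{\mu_{j-1}(x_i)-\tilde\mu_{j-1}(x_i)\}D_i+O(D_i^2)=\mu_j(x_i)+O_P(\delta^2).$$

Let $g=\rho^{1/r}$. Define $\hat\mu_j$ as the least squares polynomial of degree $\lceil r\rceil-1$ fitted to the $Z_{ij}$ with $|x_i-x_0|\le g$. In the variable $(x-x_0)/g$, its coefficients differ from those of the Taylor polynomial of $\mu_j$ by

$$O_P\big(g^r+\delta^2+(ng)^{-1/2}\big)=O_P(\rho).$$

This proves (5.3). The error in the derivative of order $i<r$ is $O_P(g^{r-i})=o_P(1)$. □

For the last lemma, let $F$ be as in theorem 5.1, with $k$ support points. Choose $\Lambda'<\Lambda$ such that its support lies in $(-\Lambda',\Lambda')$. Let $H_0$ be the uniform distribution on $[-\Lambda',\Lambda']$, and put $F^\eta=(1-\eta)F+\eta H_0$.

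**Lemma 8.4** *There are $c_0,C>0$ such that, for $|t|\le c_0$, each of the following can be achieved by a distribution $G$ with mean $t$ that is concentrated on $[t-\Lambda,t+\Lambda]$.*

*(i) If $2k>J$: the central moments of $G$ up to order $J$ are those of $F$, and the total variation distance between $G$ and $F$ is at most $C|t|$.*

*(ii) If $v_J(F)>0$: these central moments are those of $F$, and the squared Hellinger distance between $G$ and $F$ is at most $Ct^2$.*

*(iii) If $0<\eta<1$ and $t^2\le c_0\eta$: these central moments are those of $F^\eta$, and the total variation distance between $G$ and $F$ is at most $C(\eta+t^2/\eta)$.*

**Proof:** We may assume $t\neq0$. Let $\mathbf M(G)$ be the vector of raw moments of orders $1,\dots,J$, and let $S_tG$ be $G$ shifted by $t$. We need $\mathbf M(G)=\mathbf M(S_tF)$ in (i) and (ii), and $\mathbf M(G)=\mathbf M(S_tF^\eta)$ in (iii).

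Let $\mathcal M$ be the convex set of moment vectors of distributions on $[-\Lambda',\Lambda']$. We use a classical fact (Karlin & Studden, 1966). At a boundary point of $\mathcal M$, a supporting hyperplane gives a nonzero polynomial of degree at most $J$ that is nonnegative on the interval and vanishes on the support. Its interior zeros have multiplicity at least two. Hence $\mathbf M(H_0)$ is an interior point of $\mathcal M$, and so is $\mathbf M(F)$ if $2k>J$.

Below, $C_1$ is a large constant, and $c_0$ is chosen small after it.

(i) Put $w=C_1|t|$. The vector $\mathbf M(F)+w^{-1}\{\mathbf M(S_tF)-\mathbf M(F)\}$ is within $O(1/C_1)$ of $\mathbf M(F)$. It therefore equals $\mathbf M(H)$ for some $H$ on $[-\Lambda',\Lambda']$. Take $G=(1-w)F+wH$.

(ii) By (5.2), $2k>J$. Since $v_J>0$, the functional $p\mapsto E_Fp'$ vanishes on the polynomials of degree at most $J$ with variance zero. So there is a polynomial $\varphi$ with $E_F\varphi=0$ and $E_F\varphi p=E_Fp'$ for all $p$ of degree at most $J$. For small $t$, $G'=(1+t\varphi)F$ is a probability distribution, and $\mathbf M(G')=\mathbf M(S_tF)+O(t^2)$.

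Put $w=C_1t^2$. The vector $\mathbf M(G')+w^{-1}\{\mathbf M(S_tF)-\mathbf M(G')\}$ is within $O(|t|+1/C_1)$ of $\mathbf M(F)$, so it equals some $\mathbf M(H)$. Take $G=(1-w)G'+wH$. The squared Hellinger distances between $G$ and $G'$, and between $G'$ and $F$, are both $O(t^2)$.

(iii) Put $w=C_1(t^2/\eta+|t|)$, which is at most one, and $G'=(1-w)F+wS_{t/w}F$. We have $|t|/w\le1/C_1$ and $t^2/w\le\eta/C_1$. Taylor's formula gives

$$\mathbf M(G')-\mathbf M(S_tF)=O(t^2/w)=O(\eta/C_1).$$

Consequently the vector

$$\mathbf M(S_tH_0)+\frac{1-\eta}\eta\{\mathbf M(S_tF)-\mathbf M(G')\}$$

is within $O(|t|+1/C_1)$ of $\mathbf M(H_0)$, and equals some $\mathbf M(H)$. The distribution $G=(1-\eta)G'+\eta H$ has the required moments. Its total variation distance from $F$ is at most $\eta+w$, and $|t|\le\eta+t^2/\eta$.

In all three cases $G$ is concentrated on $|y|\le\Lambda'+1/C_1$. This set lies in $[t-\Lambda,t+\Lambda]$ for large $C_1$ and small $c_0$. □
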